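# Exact set based velocity shaping on roadmaps of paths at almost every actuator limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the composition of reach-avoid sets over a roadmap, that is, a directed graph of prespecified paths that may contain cycles. The manipulator is rigid, has constant torque and joint speed limits, and need not be able to hold itself against gravity. Propagating speed intervals through such a graph may never terminate. We scale all limits by a common level and show that the difficulty is confined to few levels. For every roadmap and almost every level, a deterministic algorithm returns the maximal reach-avoid set exactly, up to the endpoints of its intervals. Outside a set of levels of measure $\eta$, the number of operations is polynomial in the number of paths, in $1/\eta$, and in a condition number of the individual paths. An operation is an exact single-path reach-avoid computation, or the exact solution of a scalar fixed-point equation along a cycle. A simpler variant attains accuracy $2^{-k}$ at a cost that, averaged over the level, is linear in $k$ and in the number of paths. The exceptional levels cannot be removed: for a fixed three-joint mechanism at one level, the set can have exponentially many components and membership is PSPACE-hard.

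## I. Introduction

Restricting a manipulator to a path reduces its dynamics to a constrained double integrator, whatever the number of links [2], [3]. McGovern, Athanasopoulos and McLoone [1] use the ordering of the resulting trajectories to construct reach-avoid sets and safe feedback laws on one path. They propose as future work to compose these sets across paths, so as to address path planning.

Composition matters most when the robot cannot stop everywhere. It may then have to gain speed on one loop, or lose it on another, before a given path becomes usable. This article asks whether all states from which a roadmap leads to the target can be computed exactly and efficiently.

There are two obstacles. Different routes produce different speed intervals, so the set may have exponentially many components. Cycles produce infinitely many routes, and no finite number of them need suffice.

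**Illustrative Example 1.** A horizontal two-link arm turns about its base with the elbow held at a fixed angle. One lap is a closed path $s\in[0,1]$. For a suitable angle, the elbow torque limit reads $|\ddot s-b\dot s^2|\le\theta$ with $b>0$. Suppose the other limits are inactive. The arm can stop within $k$ laps exactly when $\dot s^2\le(\theta/b)(1-e^{-2bk})$. Backward propagation therefore never reaches the maximal set $\{\dot s^2<\theta/b\}$, which is bounded by a periodic extreme trajectory.

Admissible velocity propagation [5] and its recent extension to constraint manifolds [7] carry speed intervals along search trees. They seek one feasible motion rather than the maximal set. Gridding the speed, in the spirit of [8], has cost polynomial in $1/\varepsilon$ at accuracy $\varepsilon$. Minimum-time routing under acceleration bounds is studied in [9].

Exact treatments of cycles are known in neighbouring settings. These include polygonal differential inclusions, where planarity restricts the routes [10], and counters whose additive updates may be scaled down freely [11]. Max-strategy iteration [12] handles nonlinear convex transitions, but it keeps one convex set per vertex and its general iteration bound is exponential. We know of no earlier exact polynomial bound for manipulators on roadmaps.

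Our approach is to consider all actuator limits at once. The least level of the limits needed to reach the target is a Lipschitz function of the speed, and a Lipschitz function of one variable behaves well near most of its values. For rigid manipulators with constant limits, this leads to the following results.

- Accuracy $2^{-k}$ on a roadmap of $m$ paths takes $O(\kappa mk)$ single-path computations on average over the level. Here $\kappa$ is a condition number of the individual paths (Theorem 1).
- At almost every level the maximal set is computed exactly, up to interval endpoints. Outside a set of levels of measure $\eta$, this takes $\mathrm{poly}(m,\kappa,1/\eta)$ exact single-path computations and scalar fixed-point solutions (Theorem 2). A routing feedback is obtained as well (Theorem 3).
- At a prescribed level, membership is PSPACE-hard, even with $\kappa$ fixed (Theorem 4).

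Several ideas are borrowed. Convexity in the squared speed is from [4], and ordering is used as in [1]. Fixing routing choices and solving the remaining convex problem is the evaluation step of [12]. Skipping scales at which nothing happens follows [13]. Averaging over a perturbation is in the spirit of [14], although here only one scalar varies. The hardness proof adapts the counter technique of [15].

Section II gives the model. Sections III and IV establish properties of the level parameterisation. Section V presents the algorithm, Section VI the feedback, and Section VII the lower bounds. Section VIII concludes. All proofs are in the Appendix.

## II. Preliminaries

*Notation.* $|\cdot|$ applied to a set is its Lebesgue measure. The distance to the empty set is $\infty$. We write $x\vee y$ and $x\wedge y$ for the maximum and the minimum.

The dynamics and the limits at *level* $\theta\le1$ are

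$$M_L(q)\ddot q+C_L(q,\dot q)\dot q+g_L(q)=\tau,\qquad |\tau_i|\le\theta\bar\tau_i,\qquad \dot q_i^2\le\theta\bar v_i^2 .\tag{1}$$

Level 1 corresponds to the rated limits.

A *roadmap* is a directed multigraph with $m$ edges. Each edge $e$ carries a collision-free path $q_e(s)$, $s\in[0,1]$, traversed with $\dot s\ge0$. Paths that meet at a vertex have the same configuration and derivative there, so the speed $\dot s$ carries over.

The target $\mathcal X_T$ is a compact interval of speeds at a terminal vertex, which has no outgoing edges. There are $n\le m$ other vertices, each with a directed route to the terminal one. Other targets and finite-state requirements on the route can be accommodated by copying vertices.

**Assumption 1.** The paths satisfy $\|q_e'\|\ge\alpha_0>0$, and $q_e'$, $q_e''$ are bounded and Lipschitz, uniformly in $e$. Along the paths $M_L$ is uniformly positive definite, and $M_L$, $g_L$ and the coefficients of $C_L$ are bounded and Lipschitz.

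Set $w=\dot s^2$ and $u=\ddot s$. On path $e$ the torque is $M_e(s)u+C_e(s)w+g_e(s)$. Hence (1) reads $h_e(s,w,u)\le\theta$, where

$$h_e=\max_i\max\{|\tau_i|/\bar\tau_i,\ \dot q_i^2/\bar v_i^2\}.$$

The function $h_e$ is convex in $(w,u)$ and Lipschitz on bounded sets. For a constant $c_0$ it satisfies

$$w\le c_0h_e,\qquad |u|\le c_0(1+h_e).\tag{2}$$

We use no other property of the model. Zero inertia points are allowed, and the acceleration bounds may coincide. Only speeds in $[0,\bar x]$, with $\bar x=\sqrt{10c_0}$, need to be considered.

A *state* is a nonterminal vertex together with a speed. Distances are measured only between speeds at the same vertex.

**Definition 1.** The *maximal reach-avoid set* $\mathcal R(\theta)$ consists of the states from which some motion along the roadmap satisfies (1) and reaches $\mathcal X_T$ in finite time.

The set over the interior of a path is the single-path reach-avoid set whose target is the part of $\mathcal R(\theta)$, or $\mathcal X_T$, at its end.

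## III. Level parameterisation and ordering properties

A *profile* on $e$ is a Lipschitz function $w:[0,1]\to[0,\infty)$. Its level is $\operatorname{ess\,sup}_s h_e(s,w,w'/2)$. Let $\phi_e(x,y)$ be the infimum of the levels of profiles with $w(0)=x^2$ and $w(1)=y^2$.

**Proposition 1.** Under Assumption 1, the following hold on $[0,\bar x]^2$.

(i) $\phi_e$ is a convex function of $(x^2,y^2)$, and $\phi_e(\bar x,y)\ge10$.

(ii) Both $\phi_e(x\vee x',y\vee y')$ and $\phi_e(x\wedge x',y\wedge y')$ are at most $\phi_e(x,y)\vee\phi_e(x',y')$.

(iii) $|\phi_e(x,y)-\phi_e(x',y')|\le L\,(|x-x'|\vee|y-y'|)$, where $L$ depends only on the number of joints, the rated limits and the constants in Assumption 1.

(iv) If $\phi_e(x,y)<\theta$, then $e$ can be traversed in finite time from speed $x$ to speed $y$ at level $\theta$. Conversely, such a traversal implies $\phi_e(x,y)\le\theta$.

We choose the unit of speed so that $L=1$. Speeds then range over $[0,\kappa]$, where $\kappa=L\bar x$ is the *condition number*. By enlarging $L$ we assume $\kappa\ge20$. This number does not depend on how many paths there are or on how they are connected.

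*Remark.* Paths with different tangents can be joined at a vertex where the robot must stop. For edges entering it, replace $\phi_e(x,y)$ by $\phi_e(x,0)$. For edges leaving it, use $\phi_e(0,y)\vee10x^2/\kappa^2$. The speed at that vertex becomes a dummy variable, and (i)–(iii) persist.

For a compact interval $I$ of speeds at the end of $e$, define

$$\operatorname{Pre}_e^\theta(I)=\{x:\ \phi_e(x,y)\le\theta\text{ for some }y\in I\}.$$

By Proposition 1, this is a compact interval or is empty. It is the quantity that the single-path methods [1], [5], [6] evaluate numerically. Without a subscript, $\operatorname{Pre}^\theta$ denotes the union over all edges. The extreme trajectories define the nondecreasing maps

$$f_e^+(y)=\max\operatorname{Pre}_e^\theta([0,y]),\qquad f_e^-(y)=\min\operatorname{Pre}_e^\theta([y,\kappa]),$$

with values $-\infty$ and $+\infty$, respectively, when the set is empty.

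We count two *operations*, both taken to be exact.

- A *sweep* evaluates one interval $\operatorname{Pre}_e^\vartheta(I)$, at any level $\vartheta$.
- A *lap* finds the largest fixed point of a composition of maps $f_e^+\wedge\text{const}$ around a closed route, or the smallest fixed point of a composition of maps $f_e^-\vee\text{const}$. In the squared speed, this is a scalar concave or convex equation.

All other work is polynomial in the number of operations and uses only arithmetic, square roots and comparisons.

## IV. Regular levels

A *chain* from a state $z$ is a route $e_1,\dots,e_j$ to the terminal vertex, with speeds $x_0,\dots,x_j$ such that $x_0$ is the speed of $z$ and $x_j\in\mathcal X_T$. Define

$$\Theta(z)=\inf_{\text{chains from }z}\ \max_i\phi_{e_i}(x_{i-1},x_i).$$

We write $\Theta_v$ for the restriction of $\Theta$ to vertex $v$.

**Proposition 2.** Each $\Theta_v$ is 1-Lipschitz, $\Theta_v(\kappa)\ge10$, and

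$$\{\Theta<\theta\}\subseteq\mathcal R(\theta)\subseteq\{\Theta\le\theta\}.\tag{3}$$

Averaged over $\theta\in[0,1]$, the set $\mathcal R(\theta)$ has at most $\kappa$ components at each vertex, on every roadmap.

The states that are hard to decide at accuracy $\delta$ form the *shell*

$$\mathcal Z(\delta)=\{z:\ \theta-4\delta\le\Theta(z)\le\theta\}.$$

**Definition 2.** Let $K\ge2$ and $R=18K$. A scale $\delta$ is *transversal* if every $z\in\mathcal Z(\delta)$ has speed at least $2R\delta$, and lies within $R\delta$ both of a state with $\Theta>\theta$ and of a state with $\Theta<\theta-4\delta$. The level $\theta$ is *$K$-regular* if:

(R1) $|\{z:|\Theta(z)-\theta|\le t\}|\le Kt$ for all $t>0$.

(R2) At most $K$ states have $\Theta=\theta$. None of them has zero speed or is a local extremum of $\Theta$.

(R3) Every $\delta\le2^{-R}$ is transversal, except in at most $K$ ranges $(2^{-j-1},2^{-j}]$.

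**Lemma 1.** The levels in $[0,1]$ that are not $K$-regular lie in a set of measure at most $32n\kappa/K$.

Property (R3) bounds the number of troublesome scales but does not say how small they are. An exact algorithm must therefore be able to skip from one scale to a much smaller one.

## V. Computation of the maximal reach-avoid set

### A. Certificates

Consider a finite family $\mathcal S$ of compact intervals of states. We use the same symbol for its union. Each of the two endpoints of each member carries a *pointer* $(e,I')$, where $I'$ is a member or is $\mathcal X_T$. The family is *supported at level $\vartheta$* if every endpoint lies in $\operatorname{Pre}_e^\vartheta(I')$ for its pointer. It is a *certificate at level $\vartheta$* if, in addition, $\mathcal S\subseteq\{\Theta\le\vartheta\}$.

Overlapping members can be *merged*. Their union keeps the pointers of its two extreme endpoints, and pointers to the old members are redirected to it. Merging preserves certificates.

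**Lemma 2.** Let $\mathcal E$ consist of $\mathcal X_T$ and a compact set of states. If every point of $\operatorname{Pre}^\vartheta(\mathcal E)$ is within $r$ of $\mathcal E$, then $\mathcal R(\vartheta-r)\subseteq\operatorname{Pre}^\vartheta(\mathcal E)$.

### B. Extension of a certificate

Let $\mathcal S$ be a certificate at level $\theta-\delta$, with $\delta>0$. We keep its pointers and use the reserve $\delta$ to enlarge its members. For a radius $d>0$, the *trust region* of a member $[a,b]$ is

$$[(a/2)\vee(a-d),\ (b+d)\wedge\kappa].$$

**Lemma 3.** Among the families $(J_I)_{I\in\mathcal S}$ that lie in the trust regions and are supported at level $\theta$ by the same pointers, one contains all others, member by member. It can be computed with at most one operation per endpoint.

We call this family $\texttt{extend}(\mathcal S,d)$. To interpolate between families, put

$$a\oplus_t b=\sqrt{ta^2+(1-t)b^2},\qquad t\in[0,1],$$

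and apply this to corresponding endpoints. When $0<b$ and $a\le2b$, we have $a+b\le2(a\oplus_tb+b)$. Hence

$$|a\oplus_tb-b|\le2t|a-b|\qquad\text{whenever }a\le2b.\tag{4}$$

**Lemma 4.** (i) If $\mathcal S_1$ and $\mathcal S_2$ are supported by the same pointers at levels $\vartheta_1$ and $\vartheta_2$, then $\mathcal S_1\oplus_t\mathcal S_2$ is supported at level $t\vartheta_1+(1-t)\vartheta_2$.

(ii) If $\mathcal J=\texttt{extend}(\mathcal S,d)$, then $\mathcal S\oplus_t\mathcal J$ is a certificate at level $\theta-t\delta$ for every $t\in[0,1]$.

Part (ii) shows that cycles of pointers do not admit states that can only circulate forever.

### C. The algorithm

The subroutine $\texttt{expand}(I)$ adds $I$ to a set $\mathcal E$. For every edge $e$ entering the vertex of $I$, it then inserts $\operatorname{Pre}_e^{\theta-\delta}(I)$ into $\mathcal S$, if nonempty, with both pointers equal to $(e,I)$. Members of $\mathcal S$ are merged after every change.

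**Algorithm 1: Reach-avoid set computation on a roadmap**

Start with $\mathcal S=\emptyset$ and $\delta=1$. For rounds $k=1,2,\dots$ do:

1. Set $\mathcal E\leftarrow\emptyset$ and call $\texttt{expand}(\mathcal X_T)$.
2. While some $I\in\mathcal S$ contains a point $z$ with $\operatorname{dist}(z,\mathcal E)>\delta$, call $\texttt{expand}(I)$.
3. Set $\delta\leftarrow\delta/2$. Widen each member by $\delta$ on both sides, stopping at zero speed.
4. Set $\mathcal J\leftarrow\texttt{extend}(\mathcal S,k\delta)$.
5. Let $r$ be the largest distance from a point of $\operatorname{Pre}^\theta(\mathcal J\cup\mathcal X_T)$ to $\mathcal J$, or zero if there is no such point. If $r=0$, return $\mathcal J$.
6. If $r<\delta$, set $\mathcal S\leftarrow\mathcal S\oplus_{r/\delta}\mathcal J$ and then $\delta\leftarrow r$.

Lines 1–3 alone give a fast approximation.

**Theorem 1.** Consider any roadmap satisfying Assumption 1, and run $k$ rounds of Lines 1–3. At every level $\theta\in[0,1]$,

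$$\mathcal R(\theta-5\cdot2^{-k})\subseteq\mathcal S\subseteq\mathcal R(\theta).$$

If $\theta$ is uniformly distributed on any subinterval of $[0,1]$ of length $\sigma$, the expected number of sweeps is at most $11\kappa mk/\sigma$.

Lines 4–6 remove the dependence on the accuracy. This is our main result.

**Theorem 2.** Consider any roadmap satisfying Assumption 1.

(i) At any level, if Algorithm 1 returns $\mathcal J$, then $\mathcal R(\theta)\subseteq\mathcal J\subseteq\{\Theta\le\theta\}$.

(ii) At a $K$-regular level it halts after $O(m^3K^7\log^2K)$ operations. The output is the closure of $\mathcal R(\theta)$, and differs from $\mathcal R(\theta)$ at most in endpoints of its components.

(iii) It halts with this output at almost every level. For each $\eta\in(0,1]$, the bound in (ii) holds with $K=32n\kappa/\eta$ outside a set of levels of measure at most $\eta$.

The algorithm does not need to know $K$. When the robot can stop everywhere with a reserve and rest is an acceptable target, no level has to be excluded.

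**Corollary 1.** Suppose $0\in\mathcal X_T$ and $h_e(s,0,0)\le\theta-\gamma$ for all $e$ and $s$, where $\gamma>0$. Then $\theta$ is $K$-regular with $K=2n\kappa/\gamma$.

## VI. Controller design

As Example 1 shows, the number of paths needed to reach the target can be unbounded over $\mathcal R(\theta)$. Nevertheless, finitely many speed thresholds suffice to choose the next path.

**Theorem 3.** Let $\theta$ be $K$-regular for some $K$. To every state $z$ with $\Theta(z)<\theta$ one can assign an outgoing path $e(z)$ and an interval $Y(z)$ of exit speeds such that:

(i) At each vertex, $e(\cdot)$ is piecewise constant with finitely many pieces.

(ii) $z\in\operatorname{Pre}_{e(z)}^{\vartheta}(Y(z))$ for some $\vartheta<\theta$.

(iii) Every motion that always takes $e(z)$ and arrives anywhere in $Y(z)$ reaches $\mathcal X_T$ after finitely many paths.

Between vertices, the task is a strictly feasible single-path problem with an interval target. Any controller that solves it may be used, including those of [1] where their hypotheses hold.

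## VII. Exceptional levels

The restriction to most levels in Theorem 2 is necessary.

**Theorem 4.** There is a fixed three-joint system of the form (1), and a family of paths satisfying Assumption 1 with fixed constants, for which the following hold.

(i) For every $d$, some roadmap with $2d$ paths has $2^d$ components of $\mathcal R(1/2)$ at one vertex.

(ii) Given a roadmap, a target, a state $z$ and a rational $\varepsilon>0$ in binary, it is PSPACE-hard to distinguish $z\in\mathcal R(1/2)$ from $z\notin\mathcal R(1/2+\varepsilon)$.

The system has constant inertia and is described in Appendix A. At level $1/2$, two of its actuators saturate against each other, so the choice of route is the only control left.

## VIII. Conclusions

For rigid manipulators with constant limits, single-path reach-avoid sets can be composed over any roadmap. Membership is PSPACE-hard at special actuator levels. At almost every level the maximal set can be computed exactly, and at most levels polynomially many operations suffice.

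The results concern a given roadmap and do not address its construction. Operations are treated as exact, and no numerical experiments are reported. The exponent in Theorem 2 is large and has not been optimised, so Theorem 1 is the bound relevant to implementation. Viscous friction and general speed-dependent torque limits can destroy convexity and are not covered.

## Appendix A: The mechanism of Theorem 4

Let $q_1,q_2$ be angles and $q_3\in\mathbb R$. Take $M_L=I$, $C_L=0$ and $g_L=\nabla U$, with

$$U(q)=-\cos(q_1-q_2)+q_3\sin(q_1+q_2),\qquad \bar\tau=(2,2,6),\qquad \bar v_i^2=2.$$

Write $\xi=2\pi s$ and $\beta(\xi)=(1-\cos\xi)\sin2\xi$. For rational $c\in[-1,1]$, the path $P_c$ is

$$q=\Big(\xi+\frac\pi2,\ \xi,\ \frac{c}{2\pi}\beta(\xi)\Big).$$

All these paths start and end at the same configuration with the same tangent, so they may label the edges of any graph. Speeds are specified by rational values of $\omega=\dot\xi^2$. On $P_c$,

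$$\tau_{1,2}=\frac12\frac{d\omega}{d\xi}-\frac{c}{2\pi}(1-\cos\xi)\sin^22\xi\ \pm1 .$$

Since $\int_0^{2\pi}(1-\cos\xi)\sin^22\xi\,d\xi=\pi$, every traversal at level $1/2+\varepsilon$ satisfies

$$|\omega_{\rm exit}-\omega_{\rm entry}-c|\le8\pi\varepsilon,\qquad 0\le\omega\le1+2\varepsilon.\tag{5}$$

Conversely, suppose $\omega_{\rm entry}$ and $\omega_{\rm entry}+c$ both lie in $(0,1]$. The torques $\tau_{1,2}=\pm1$ move $\omega$ monotonically between these values. We have $|\beta'|\le4$, $|\beta''|\le9$ and $|\ddot\xi|\le1/\pi$, so $\dot q_3^2\le1$ and $|\tau_3|\le3$. This traversal is therefore admissible at level $1/2$.

## Appendix B: Proofs

### A. Proof of Proposition 1

(i) Take convex combinations of profiles, and use (2).

(ii) At almost every $s$, the pointwise maximum or minimum of two profiles has the value and derivative of one of them.

(iii) Put $\psi(a,b)=\phi_e(\sqrt a,\sqrt b)$. Affine profiles show that $\psi$ is uniformly bounded on $[0,\bar x^2]^2$. By (2), we may therefore restrict attention to profiles with $w$ and $w'$ uniformly bounded. Below, $C$ denotes constants with the stated dependence.

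Let $0\le a'<a$. Adding $(a-a')(1-s)$ to a profile gives

$$\psi(a,b)-\psi(a',b)\le C(a-a')\le2C\bar x(\sqrt a-\sqrt{a'}).$$

For the other direction, take a profile from $a$ to $b$ of level $\vartheta$, and put $\ell=\sqrt a/\bar x$. Replace it on $[0,\ell]$ by the linear function from $0$ to $w(\ell)$. Let $(\hat w,\hat u)$ be the mean of the original $(w,w'/2)$ on $[0,\ell]$. Jensen's inequality and Lipschitz continuity in $s$ give $h_e(s,\hat w,\hat u)\le\vartheta+C\ell$ on that interval.

The new acceleration is $\hat u+a/(2\ell)$. The new value of the profile and $\hat w$ both lie in $[0,a+C\ell]$. Thus $\psi(0,b)\le\psi(a,b)+C\sqrt a$. By convexity,

$$\psi(a',b)-\psi(a,b)\le\frac{a-a'}{a}\,C\sqrt a\le2C(\sqrt a-\sqrt{a'}).$$

The second argument is treated symmetrically.

(iv) Add a small multiple of $s(1-s)$ to a profile of level below $\theta$. The level stays below $\theta$, and the traversal time $\int w^{-1/2}ds$ is finite. Conversely, a motion satisfying (1) has bounded acceleration by (2). Hence $\dot s^2$ is a Lipschitz function of $s$, with derivative $2\ddot s$ at almost every $s$. ∎

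### B. Proof of Proposition 2

Fix a chain except for its first speed. Its cost is 1-Lipschitz in that speed and is at least 10 at speed $\kappa$. Both properties pass to the infimum. Proposition 1(iv) gives (3).

Let $N_v(t)$ be the number of solutions of $\Theta_v=t$. The area formula for Lipschitz functions [16] gives

$$\int_{\mathbb R}N_v(t)\,dt=\int_0^\kappa|\Theta_v'|\le\kappa.\tag{6}$$

By (3), distinct components of $\mathcal R(\theta)$ at $v$ have distinct suprema, each solving $\Theta_v=\theta$. So there are at most $N_v(\theta)$ components. ∎

We repeatedly use the following consequence of the definition of $\Theta$:

$$\operatorname{Pre}^\vartheta(\{\Theta\le\vartheta\}\cup\mathcal X_T)\subseteq\{\Theta\le\vartheta\}.\tag{7}$$

### C. Proof of Lemma 1

We discard four sets of levels.

(a) Let $\nu$ be the image under $\Theta$ of Lebesgue measure on the states. Its mass is $n\kappa$. By the Hardy–Littlewood inequality [17, Thm. 7.4], the levels with $\nu([\theta-t,\theta+t])>Kt$ for some $t>0$ have measure at most $6n\kappa/K$. Discarding them gives (R1).

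(b) By (6), the levels with $\sum_vN_v(\theta)>K$ have measure at most $n\kappa/K$. We also discard the local extreme values of $\Theta$, which are countable.

(c) The levels within $1/K$ of some $\Theta_v(0)$ have measure at most $2n/K\le n\kappa/K$. Together with (b), discarding them gives (R2).

(d) An *excursion* at level $t$ is an open interval on which $\Theta_v\ne t$, with $\Theta_v=t$ at both ends. Its *height* is the maximum of $|\Theta_v-t|$ on it. For $\Delta=2^{-j}$, let $n_\Delta(t)$ count the excursions, over all vertices, with height in $[2\Delta,8\Delta]$. Each excursion is counted for at most three values of $\Delta$, so (6) gives $\sum_\Delta\int n_\Delta\le3n\kappa$.

Call $\Delta$ *exceptional* for $\theta$ if

$$\int_{\theta-8\Delta}^{\theta+8\Delta}n_\Delta(t)\,dt\ge2\Delta.$$

By Fubini's theorem and Markov's inequality, this holds on a set of levels of measure at most $8\int n_\Delta$. Hence the levels with more than $K$ exceptional values of $\Delta$ have measure at most $24n\kappa/K$. We discard them.

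The total discarded measure is at most $32n\kappa/K$. It remains to prove (R3).

Let $\delta\le2^{-R}$ lie in $(\Delta/2,\Delta]$, with $\Delta$ not exceptional, and let $z\in\mathcal Z(\delta)$. By (c) and Lipschitz continuity, the speed of $z$ is at least $1/K-4\delta\ge2R\delta$. It is also at most $\kappa-9$. So the window of radius $9K\Delta\le R\delta$ about $z$ lies in $[0,\kappa]$. By (R1), each half of the window contains a point with $|\Theta-\theta|>8\Delta$.

Suppose $\Theta\le\theta$ throughout the window. Both of these points then have $\Theta<\theta-8\Delta$. For every $t\in[\theta-8\Delta,\theta-6\Delta]$, the state $z$ lies in an excursion inside the window with height in $[2\Delta,8\Delta]$. This makes $\Delta$ exceptional, a contradiction.

Suppose instead that $\Theta\ge\theta-4\delta$ throughout the window. Both points then have $\Theta>\theta+8\Delta$. The same contradiction follows from $t\in[\theta+2\Delta,\theta+4\Delta]$. Thus $\delta$ is transversal. ∎

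### D. Proof of Lemma 2

Take a chain whose steps all satisfy $\phi_e\le\vartheta-r$. Its last speed lies in $\mathcal E$. If $x_i$ is within $r$ of some $y\in\mathcal E$, then $\phi_{e_i}(x_{i-1},y)\le\vartheta$. Hence $x_{i-1}\in\operatorname{Pre}^\vartheta(\mathcal E)$, and $x_{i-1}$ is within $r$ of $\mathcal E$. Backward induction completes the proof. ∎

### E. Proof of Lemma 3

Let $\bar b_I$ be the upper end of the trust region of $I$. The upper endpoints of any family in the statement satisfy

$$0\le b_I\le\bar b_I\wedge f_e^+(b_{I'}),\tag{8}$$

where $(e,I')$ is the upper pointer of $I$ and the value for $\mathcal X_T$ is fixed. The solutions of (8) form a compact set that contains the current endpoints. Since $f_e^+$ is nondecreasing, this set is closed under componentwise maximum. It therefore has a greatest element. That element attains every upper bound in (8), because otherwise a coordinate could be raised.

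Following upper pointers leads either to $\mathcal X_T$ or to a cycle. Any fixed point of the composition around a cycle gives a solution of the inequalities on that cycle. So the greatest solution takes the largest fixed point, which one lap finds. Each remaining coordinate needs one sweep. The lower endpoints are treated symmetrically with $f_e^-$.

The resulting intervals $J_I\supseteq I$ contain those of every competing family. To check support, let $(e,I')$ be the upper pointer of $I$. The interval $\operatorname{Pre}_e^\theta(J_{I'})$ contains $\max I$. By Proposition 1(ii), its maximum is $f_e^+(\max J_{I'})$, which is at least $\max J_I$. Thus it contains $\max J_I$. The same argument applies to lower endpoints. ∎

### F. Proof of Lemma 4

(i) For corresponding endpoints, choose exit speeds that witness support in the two families. Their interpolation lies in the interpolated interval. Now apply Proposition 1(i).

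(ii) Write $\mathcal S_t=\mathcal S\oplus_t\mathcal J$. These intervals grow continuously as $t$ decreases, and $\mathcal S_t$ is supported at level $\theta-t\delta$ by (i).

Fix $t_0$ and put $\vartheta=\theta-t_0\delta$. Let $t^*$ be the least $t\in[t_0,1]$ with $\mathcal S_t\subseteq\{\Theta\le\vartheta\}$. It exists because $t=1$ qualifies and $\Theta$ is continuous.

If $t^*>t_0$, every endpoint of $\mathcal S_{t^*}$ is supported at a level strictly below $\vartheta$. By Proposition 1(iii) and (7), a neighbourhood of each endpoint lies in $\{\Theta\le\vartheta\}$. This contradicts the minimality of $t^*$. ∎

### G. Proof of Theorem 1

The family $\mathcal S$ is always a certificate at level $\theta-\delta$. Insertions preserve this by (7). Line 3 moves endpoints by at most the amount by which it raises the level, so it preserves this by Lipschitz continuity. In the full algorithm, Line 6 preserves it by Lemma 4.

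Call the points $z$ chosen in Line 2 *triggers*. Within a round, triggers at the same vertex are more than $\delta$ apart, so Line 2 terminates. At that moment $\operatorname{Pre}^{\theta-\delta}(\mathcal E)\subseteq\mathcal S$, and every point of $\mathcal S$ is within $\delta$ of $\mathcal E$. Lemma 2 gives $\mathcal R(\theta-2\delta)\subseteq\mathcal S$. After Line 3, with the new value of $\delta$, we therefore have

$$\{\Theta<\theta-4\delta\}\subseteq\mathcal S\subseteq\{\Theta\le\theta-\delta\}.\tag{9}$$

This holds with or without Lines 4–6. Together with (3), it proves the stated inclusions.

When only Lines 1–3 are run, (9) also holds at the start of each round. Divide $[0,\kappa]$ into at most $\kappa/\delta+1$ closed cells of length at most $\delta$. Let $G_v$ be the number of cells at $v$ that meet $\mathcal Z(\delta)$. Each of these contains at most one trigger.

Any other cell containing a trigger lies entirely in $\{\Theta<\theta-4\delta\}$. A maximal run of cells in that set lies in one member of $\mathcal S$, so it contains at most one trigger. Each run is followed by a cell that meets the shell, since $\Theta_v(\kappa)\ge10$. Thus there are at most $2G_v$ triggers at $v$.

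A given cell meets the shell for a set of levels of measure at most $5\delta$. Hence $\int_0^1G_v\,d\theta\le5(\kappa+1)$. A trigger costs one sweep per entering edge, and an edge into the terminal vertex is swept once per round. The integral of the cost of a round is therefore at most $10(\kappa+1)m\le11\kappa m$. Sum over the rounds and divide by $\sigma$. ∎

### H. Proof of Theorem 2

(i) Lemma 4 gives $\mathcal J\subseteq\{\Theta\le\theta\}$. When $r=0$, Lemma 2 gives $\mathcal R(\theta)\subseteq\mathcal J$.

(ii) By (R2), the states with $\Theta=\theta$ are finitely many, and $\Theta-\theta$ changes sign at each. So any output has the stated form. We bound the work in four steps.

*Step 1: cost of a round.* By (R1), any set of $\delta$-separated points of $\mathcal Z(\delta)$ has at most $5K$ elements. Indeed, intervals of length $\delta$ to their right have disjoint interiors and lie in $\{|\Theta-\theta|\le5\delta\}$.

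After Line 3, every nonzero endpoint of $\mathcal S$ lies in $\mathcal Z(\delta)$ by (9). The members are disjoint and have length at least $\delta$, so there are at most $5K$ of them. Lines 4 and 5 therefore cost $O(mK)$ operations.

Suppose Line 6 replaces $\delta$ by $r$. By (4) and the trust regions, each new endpoint is within $2kr$ of the corresponding endpoint of $\mathcal J$. By Lemma 2, every point of $\{\Theta<\theta-r\}$ is within $r$ of $\mathcal J$. Thus, whether or not Line 6 acts, at the start of the next round every point of $\{\Theta<\theta-4\delta\}$ is within $(2k+1)\delta$ of $\mathcal S$.

Each trigger of that round lies in an initial member, or within $(2k+1)\delta$ of an initial endpoint, or in $\mathcal Z(\delta)$. These cases contribute at most $5K$, $O(kK)$ and $5K$ triggers, respectively. Round $k$ therefore costs $O(mkK)$ operations.

*Step 2: critical numbers.* Let $\mathcal P_v=\Theta_v^{-1}(\theta)\cup\{0\}$. Call the following numbers *critical*:

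- zero, and the distances between points of the same $\mathcal P_v$;
- the positive values of $\min_{y\in Y}\phi_e(p,y)-\theta$, where $e$ goes from $v$ to $v'$, $p\in\mathcal P_v$, and $Y$ is either $\mathcal X_T$ or an interval with ends in $\mathcal P_{v'}$.

There are $O(mK^3)$ critical numbers, and they do not depend on the round.

*Step 3: the residual at a transversal scale.* Consider Line 4 in a round $k\ge R$ whose scale $\delta$ is transversal. Let $\rho$ be the largest critical number not exceeding $4R\delta$. We claim that

$$r\le(2R+2)\rho.\tag{10}$$

For each endpoint $x$ of $\mathcal S$, let $p(x)$ be the nearest point of $\mathcal P_v$, taking the smaller one in a tie. The map $p$ is nondecreasing. If $x=0$, then $p(x)=0$. Otherwise $x$ lies in the shell, and transversality gives $|p(x)-x|\le R\delta$ and $p(x)\ge x/2$.

Replace each member $[a,b]$ by $[p(a),p(b)]$, and call the resulting family $\mathcal S^\dagger$. By Proposition 1(iii), the same pointers support it at level $\theta+R\delta$. For each pointer, any positive excess over $\theta$ of the least supporting level is a critical number. Hence $\mathcal S^\dagger$ is supported at level $\theta+\rho$.

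Put $t=\rho/(\rho+\delta)$. By Lemma 4(i), the family $\mathcal S\oplus_t\mathcal S^\dagger$ is supported at level

$$t(\theta-\delta)+(1-t)(\theta+\rho)=\theta.$$

It lies in the trust regions, because $k\ge R$ and $p(x)\ge x/2$. By Lemma 3 it is contained in $\mathcal J$. By (4), its endpoints are within $2tR\delta\le2R\rho$ of those of $\mathcal S^\dagger$. So every point of $\mathcal S^\dagger$ is within $2R\rho$ of $\mathcal J$.

Now let $\Theta(z)\le\theta$. By (9) and transversality, $z$ is within $R\delta$ of $\mathcal S$, and hence within $2R\delta$ of $\mathcal S^\dagger$. We improve this to $2\rho$.

- If $z\in\mathcal P_v$, its distance to $\mathcal S^\dagger$ is critical, so it is at most $\rho$.
- Otherwise $z$ lies between consecutive points $a<b$ of $\mathcal P_v$, with $\Theta<\theta$ on $(a,b)$. If $b-a\le4R\delta$, then $b-a\le\rho$. The previous case, applied to $b$, gives $\operatorname{dist}(z,\mathcal S^\dagger)\le2\rho$.
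- If $b-a>4R\delta$, the midpoint of $(a,b)$ is within $2R\delta$ of $\mathcal S^\dagger$. Some member of $\mathcal S^\dagger$ therefore meets $(a,b)$. Its ends lie in $\mathcal P_v$, so it contains $z$.

Thus every point of $\{\Theta\le\theta\}$ is within $(2R+2)\rho$ of $\mathcal J$. By (7), this set contains $\operatorname{Pre}^\theta(\mathcal J\cup\mathcal X_T)$, which proves (10).

*Step 4: number of rounds.* The scale at Line 4 at least halves from round to round, and is at most $2^{-k}$ in round $k$. By (R3), Step 3 applies to all but $R+K$ rounds. Charge each round to which it applies to its number $\rho$.

If $\rho=0$, the algorithm halts by (10). Otherwise the round ends with $\delta\le r\le(2R+2)\rho$. All later rounds charged to the same $\rho$ have scale in $[\rho/(4R),(2R+2)\rho]$, so there are $O(\log K)$ of them. The total number of rounds is $O(mK^3\log K)$. Summing the costs from Step 1 proves (ii).

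(iii) Apply Lemma 1 with $K=32n\kappa/\eta$, and let $\eta\to0$ for the first assertion. ∎

### I. Proof of Corollary 1

Put $\theta_0=\theta-\gamma$. Zero speed along any route gives a chain of cost at most $\theta_0$. Interpolating with that chain gives

$$\Theta_v(\sqrt t\,x)-\theta_0\le t\,(\Theta_v(x)-\theta_0),\qquad t\in[0,1].$$

Consequently, if $\Theta_v(x)\ge\theta-\gamma/2$ and $x'>x$, then

$$\Theta_v(x')-\Theta_v(x)\ge\frac\gamma2\Big(\frac{x'^2}{x^2}-1\Big)\ge\frac\gamma\kappa(x'-x).$$

This gives (R2), and it gives (R1) for $t\le\gamma/2$. For larger $t$, (R1) follows from the total measure $n\kappa$.

For $\delta\le2^{-R}$, a state of the shell has speed at least $\gamma-4\delta\ge2R\delta$. Moving it right by $5\kappa\delta/\gamma\le R\delta$ gives $\Theta>\theta$. Moving it left by the same amount gives $\Theta<\theta-4\delta$. Hence (R3) holds. ∎

### J. Proof of Theorem 3

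Order the changes that Algorithm 1 makes to $\mathcal S$. Regard $\bigcup_{t>0}\mathcal S\oplus_t\mathcal J$, in the last round, as one final change. We label each state at the first change that includes it.

A state added by an insertion receives the path and interval of that sweep. A state added by widening receives the pointer of the endpoint that moved past it, referring to the interval before widening. In both cases (ii) holds, and the exit interval is $\mathcal X_T$ or was included earlier.

For a state $z$ added by interpolation, let $t>0$ be the largest value with $z\in\mathcal S\oplus_t\mathcal J$. Then $z$ is an endpoint of this family, with some pointer $(e,I')$. Set $e(z)=e$ and $Y(z)=I'\oplus_{t'}J_{I'}$. Here $t'\in[t,1]$ is the largest value for which the ends of this interval differ by at most $t\delta/2$ from their positions at $t$. Property (ii) holds at level $\theta-t\delta/2$.

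By uniform continuity, either $t'=1$ or $t'-t$ is bounded below by a positive nondecreasing function of $t$. After finitely many paths, the motion therefore reaches $\mathcal X_T$ or a state included earlier. Squared endpoints are affine in $t$, so the labels form finitely many intervals.

Only endpoints of members of the final $\mathcal J$ can remain unlabelled. If such a state has $\Theta<\theta$, take the first step of a chain of cost below $\theta$. Unless that step ends in $\mathcal X_T$, perturb its exit speed to avoid these finitely many endpoints. Induction over the changes proves (iii). ∎

### K. Proof of Theorem 4

A *counter machine* is a finite directed graph whose edges add integers $a$, with $|a|\le B$, to a counter. A run must keep the counter in $\{0,\dots,B-1\}$. Encode the value $j$ by $\omega=(j+\frac12)/B$, and an edge by the path $P_{a/B}$. By Appendix A, the motions at level $1/2$ from an encoded value correspond exactly to runs.

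(i) Take $B=2^d$ and a line of $d$ pairs of parallel edges, the $i$th pair adding $0$ or $2^{i-1}$. Let the target encode $B-1$. At the first vertex, $\mathcal R(1/2)$ consists of exactly the $2^d$ encoded values.

(ii) We reduce from the truth of a quantified Boolean formula with variables $b_1,\dots,b_d$ and $p$ clauses in conjunctive normal form. We construct a machine directly, because the length of every run must be bounded.

Let $H>p2^d$ be a power of two of polynomial bit length, and let $B=H^{3d}$. In base $H$, the counter digits in positions $3i-3$, $3i-2$ and $3i-1$ are a *flag* and two *tallies*, for $b_i=0$ and $b_i=1$. The machine starts from zero and runs $\mathrm{Eval}(1)$, defined as follows.

- $\mathrm{Eval}(d+1)$ chooses one literal from each clause and increments the tally of the assignment that makes it true.
- For $i\le d$, $\mathrm{Eval}(i)$ writes a value into flag $i$, calls $\mathrm{Eval}(i+1)$, and then *clears* position $i$. For an existential variable, it does this once with a freely chosen value. For a universal variable, it does this with value 0 and then with value 1.

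To clear position $i$, the machine guesses $b\in\{0,1\}$ and, bit by bit, a number $j<H$. It subtracts $H^{3i-3}(b+jH^{1+b})$. It then adds and subtracts $B-H^{3i-3}$, which tests that the counter is below $H^{3i-3}$.

The higher digits have already been cleared. By uniqueness of base-$H$ expansions, the test succeeds exactly when $b$ is the flag, $j$ is its tally, and the opposite tally is zero. The guess thus recovers the flag, so one copy of each $\mathrm{Eval}(i)$ suffices and the machine has polynomial size.

Every run calls $\mathrm{Eval}(d+1)$ at most $2^d$ times, so no tally overflows. Every run has at most $\Lambda$ steps, where $\Lambda$ is $2^{d+2}$ times the number of edges. A complete run exists exactly when the existential values can be chosen so that, at each leaf, every clause has a literal agreeing with the current flags. This means that the formula is true.

Let both the initial state and the target encode zero, with the target placed at the end of $\mathrm{Eval}(1)$. If the formula is true, the initial state lies in $\mathcal R(1/2)$.

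Conversely, put $\varepsilon=1/(128B(\Lambda+1))$ and consider a motion to the target at level $1/2+\varepsilon$. During its first $\Lambda+1$ paths, (5) keeps $\omega$ at each vertex within $1/(4B)$ of the encoding of the exact integer sum. Since $0\le\omega\le1+2\varepsilon$, that sum lies in $\{0,\dots,B-1\}$. These paths therefore form a run. The route must then have at most $\Lambda$ paths, so it is a complete run and the formula is true. All data have polynomial bit length. ∎
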